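# The Fractional Iterative Bootstrap and the Computational Limits of Simulation Based Bias Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect inference turns a cheap but inconsistent estimator into a consistent one by inverting its binding function, and the iterative bootstrap attempts this inversion by simulation alone. We study when the inversion is computationally feasible in models with many parameters. The binding function is assumed to be bi-Lipschitz, with condition number $\kappa$, and to turn no change in the parameter through more than an angle $\omega\in[\pi/2,\pi)$. It need not be differentiable or monotone, and the iterative bootstrap may diverge for every step size. We replace the sum of past residuals in that iteration by a fractional sum of order $\beta\in(0,1)$. On an unrestricted parameter space, if $\cos^2(\beta\pi/2)>-\cos\omega$, the new iteration halves its residual every $O(\kappa^{1/\beta})$ steps, up to simulation error, whatever the dimension. No deterministic algorithm can improve the best such exponent by more than a factor $\sqrt2$. When the parameter space is the unit ball and the true value has norm at most $s$, there is a sharp transition. If $s<\sin\omega$, a dimension-free number of steps suffices. If $s>\sin\omega$, then for some fixed $\kappa$ every algorithm needs exponentially many steps in the worst case, and estimation is NP-hard under randomized reductions even when the code of the simulator is available.

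**Keywords:** *Iterative bootstrap; Indirect inference; Fractional summation; Nonmonotone equations; Simulation complexity.*

## 1 Introduction

For many complex models, simulating data is easy while computing a consistent estimator is not. Simulation based bias correction exploits this asymmetry. One fits a convenient approximation and then looks for the parameter value at which simulated data reproduce the fit. This is indirect inference (Gouriéroux et al., 1993), and the map from the parameter to the expected fit is the binding function. Guerrier et al. (2019) showed that the iterative bootstrap of Kuk (1995) computes this estimator, and reported that it succeeds in a latent variable model with 90 parameters where direct optimization fails. The same approach underlies recent work on misclassified and rounded data (Zhang et al., 2022), factor score regression (Liu et al., 2026) and variational approximations (Balke et al., 2026).

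The statistical theory asks only that the binding function be continuous and one-to-one. The computational theory asks for much more. In the convergence theorem of Guerrier et al. (2019), the binding function is a translation up to terms of order $n^{-1}$. The geometric rate of Guerrier et al. (2020) is proved for consistent initial estimators. With a small step size, the iteration also converges for strongly monotone binding functions (Zarantonello, 1960), and related first order methods tolerate a small departure from monotonicity (Diakonikolas et al., 2021; Alacaoglu et al., 2024). Methods of Newton type go further (Allgower and Georg, 1990; Forneron and Zhong, 2023), but they rely on smoothness and on derivatives, which here must be estimated from simulations. This leaves open the question on which the approach rests: given a cheap estimator that identifies the parameter well, can a consistent one be computed cheaply?

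In this paper we answer that question for bi-Lipschitz binding functions in terms of the *response angle* $\omega$, a bound on the angle between a change in the parameter and the resulting change in the binding function. Monotonicity corresponds to $\omega=\pi/2$. We show that any $\omega<\pi$ can be handled on $\mathbb R^p$ in a number of steps that does not depend on $p$. The algorithm is a restarted iterative bootstrap in which past residuals receive weights that decay as a power of their age. If the model can be simulated only in a ball, a variant succeeds whenever the true value lies within a fraction $s<\sin\omega$ of the radius from the center. Beyond this fraction, the worst case cost of every algorithm is exponential in $p$, even for smooth binding functions with bounded condition number. Identifiability alone therefore does not make bias correction feasible.

Several ingredients come from other fields. The stability of *linear* fractional systems in sectors wider than a half-plane is classical (Lubich, 1986; Matignon, 1996). Our main task is to prove a nonlinear and nonsmooth counterpart. Its proof uses a multiplier inequality in the style of Zames and Falb (1968) and the homotopy argument of Megretski and Rantzer (1997), with a different quadratic inequality at each time lag. Describing a nonlinear map by the lengths and angles of its increments follows Ryu et al. (2022). Exponential lower bounds are known for general fixed point problems (Hirsch et al., 1989); ours holds for injective, well conditioned maps and meets the upper bound at an exact threshold. The lower bound in $\kappa$ applies the technique of Nemirovsky (1992).

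Section 2 sets up the procedures and the assumptions, and Section 3 states the results. Section 4 explains the mechanism in a simple example. Section 5 treats the Euler approximation of a multivariate diffusion. The proofs are in the appendices.

## 2 Mathematical Setup

Let $\Theta\subset\mathbb R^p$ be the set of parameter values at which the model $F_\theta$ can be simulated, and let $\theta_0\in\Theta$ be the true value. We write $\|\cdot\|$ for the Euclidean norm and $B(\theta,R)$ for a closed ball. Let $\hat{\boldsymbol\pi}\in\mathbb R^p$ be an auxiliary estimator computed from the observed sample of size $n$, and let $\boldsymbol\pi:\Theta\to\mathbb R^p$ be its binding function. The indirect inference estimator $\hat\theta$ solves
$$\boldsymbol\pi(\hat\theta)=\hat{\boldsymbol\pi}.\tag{1}$$

The function $\boldsymbol\pi$ is not available. A *step* at $\theta\in\Theta$ simulates $H$ samples of size $n$ from $F_\theta$ and returns the average $\bar{\boldsymbol\pi}(\theta)$ of the $H$ auxiliary estimates. We say that *the errors are at most* $\sigma$ if $\|\bar{\boldsymbol\pi}(\theta)-\boldsymbol\pi(\theta)\|\le\sigma$ at every step taken. A procedure that requests a step outside $\Theta$ is stopped and returns its starting value.

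We consider three strategies. The first is that of Kuk (1995) when $\gamma=1$.

**STRATEGY 1:** The iterative bootstrap with step size $\gamma>0$ is
$$\theta^{(k+1)}=\theta^{(0)}+\gamma\sum_{j=0}^k\big\{\hat{\boldsymbol\pi}-\bar{\boldsymbol\pi}(\theta^{(j)})\big\}.$$

**STRATEGY 2:** Fix $\beta\in(0,1)$ and let $a_0=1$, $a_j=a_{j-1}(j-1+\beta)/j$, so that $\sum_j a_jz^j=(1-z)^{-\beta}$. A *run* of length $N$ from $\theta^{(0)}$ takes one step at each of $\theta^{(0)},\dots,\theta^{(N-1)}$, where
$$\theta^{(k+1)}=\theta^{(0)}+\gamma\sum_{j=0}^k a_{k-j}\big\{\hat{\boldsymbol\pi}-\bar{\boldsymbol\pi}(\theta^{(j)})\big\}.\tag{2}$$
It returns the iterate whose residual, the term in braces, has the smallest norm. The *fractional iterative bootstrap* starts from a point $\theta_c$ and performs successive runs, each from the output of the previous one.

**STRATEGY 3:** The *anchored fractional iterative bootstrap* is Strategy 2 with the residual in the $i$th run replaced by
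$$\bar r_t(\theta)=t\big\{\hat{\boldsymbol\pi}-\bar{\boldsymbol\pi}(\theta)\big\}+(1-t)L(\theta_c-\theta),\qquad t=\min(1,i/T_0).\tag{3}$$
Here $T_0$ is a positive integer and $L$ is given in Assumption 1.

Setting $\beta=1$ in (2) gives back Strategy 1. Strategy 3 coincides with Strategy 2 after $T_0$ runs, and its initial phase serves to keep the iterates inside $\Theta$. We write $r_t(\theta)$ for (3) with $\boldsymbol\pi$ in place of $\bar{\boldsymbol\pi}$.

**ASSUMPTION 1:** *There are $0<\mu\le L$ such that, for all $\theta,\theta'\in\Theta$,*
$$\mu\|\theta-\theta'\|\le\|\boldsymbol\pi(\theta)-\boldsymbol\pi(\theta')\|\le L\|\theta-\theta'\|.$$
*We put $\kappa=L/\mu$.*

**ASSUMPTION 2:** *There is $\omega\in[\pi/2,\pi)$ such that, for all $\theta,\theta'\in\Theta$,*
$$\langle\boldsymbol\pi(\theta)-\boldsymbol\pi(\theta'),\theta-\theta'\rangle\ge\cos\omega\,\|\boldsymbol\pi(\theta)-\boldsymbol\pi(\theta')\|\,\|\theta-\theta'\|.$$

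Assumption 1 is a quantitative form of identifiability. Assumption 2 allows the auxiliary estimator to respond in a wrong direction, provided that the response stays away from the exactly opposite one. Angles add under composition. Hence both assumptions hold for any two-stage procedure whose binding function is a composition of two strongly monotone Lipschitz maps.

**REMARK A:** *Acute angles are covered by classical theory. If the inequality in Assumption 2 holds with $\omega<\pi/2$, then Strategy 1 with $\gamma=\mu\cos\omega/L^2$ and exact steps is a contraction, and it remains one after projection onto a closed convex $\Theta$. For obtuse angles, our assumptions give $\langle\Delta\boldsymbol\pi,\Delta\theta\rangle\ge-\rho\|\Delta\boldsymbol\pi\|^2$ with $\rho=|\cos\omega|/\mu$. The guarantees of Alacaoglu et al. (2024) require $\rho<1/L$, and so cover only $\kappa|\cos\omega|<1$.*

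The last assumption is needed only for the statistical conclusions.

**ASSUMPTION 3:** *For all $\theta\in\Theta$, we have $\mathbb E_\theta[\hat{\boldsymbol\pi}]=\boldsymbol\pi(\theta)$ and $\mathbb E_\theta\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\theta)\|^2\le\sigma_n^2$. Each step uses new independent samples.*

**REMARK B:** *Without Assumption 3, one may take for $\boldsymbol\pi$ the large sample limit of the auxiliary estimator, in which case $\sigma$ includes its finite sample bias. One may also take $\boldsymbol\pi=\bar{\boldsymbol\pi}$ with fixed random seeds, if this function satisfies Assumptions 1 and 2. Then $\sigma=0$, and (1) is the estimator based on $H$ samples of size $n$ studied by Guerrier et al. (2019).*

## 3 Computational Properties of Simulation Based Methods for Bias Correction

We call $\beta\in(0,1)$ *admissible* if
$$\cos^2(\beta\pi/2)>-\cos\omega.\tag{4}$$
All small $\beta$ are admissible. The basic result concerns a single run. Its proof is given in Appendices A and B.

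**PROPOSITION 1:** *Let Assumptions 1 and 2 hold and let $\beta$ be admissible. There are positive constants $c_0,C_0,C_1$, depending only on $(\beta,\omega)$, with the following property. Take*
$$\gamma=c_0/L,\qquad N=\lceil C_0\kappa^{1/\beta}\rceil.\tag{5}$$
*Consider a run from $\theta^{(0)}$ with residual (3), for any $t\in[0,1]$, in which the errors are at most $\sigma$. Suppose that $\Theta$ contains the ball with center $\theta^{(0)}$ and radius $C_1\{\|r_t(\theta^{(0)})\|+\sqrt N\sigma\}/\mu$. Then the run stays in this ball, and its output $\theta^+$ satisfies*
$$\|r_t(\theta^+)\|\le\tfrac12\|r_t(\theta^{(0)})\|+2\sqrt N\sigma.$$

From now on $\gamma$ and $N$ are given by (5). Iterating Proposition 1 with $t=1$ gives global convergence.

**THEOREM 1:** *Let $\Theta=\mathbb R^p$, let Assumptions 1 and 2 hold and let $\beta$ be admissible. If the errors are at most $\sigma$, then from any $\theta_c$ the output $\tilde\theta$ of Strategy 2 after $T$ runs satisfies*
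$$\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\tilde\theta)\|\le2^{-T}\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\theta_c)\|+4\sqrt N\sigma.$$
*When $\sigma=0$, the outputs converge geometrically to the unique solution of (1).*

Neither the dimension nor any modulus of smoothness appears in this bound. The errors may be biased and dependent.

Many models can be simulated, or are identified, only on a bounded set. The next theorem covers this case. It is proved, along with its corollary, in Appendix B.

**THEOREM 2:** *Let Assumptions 1 and 2 hold on a ball $B(\theta_c,R)\subset\Theta$, let $\beta$ be admissible, and suppose that*
$$\|\theta_0-\theta_c\|\le sR\quad\text{with}\quad s<\sin\omega.$$
*Put $g=1-s/\sin\omega$, $\rho=cg^2\mu R$ and $T_0=\lceil8\kappa/(cg^2)\rceil$, for a suitable $c>0$ depending only on $(\beta,\omega)$. Suppose that $\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\theta_0)\|\le\rho$ and that the errors are at most $\sigma\le\rho/(8\sqrt N)$. Then Strategy 3 never leaves the ball, and its output $\tilde\theta$ after $T_0+T$ runs satisfies*
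$$\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\tilde\theta)\|\le2^{-T}\rho+4\sqrt N\sigma.$$

**COROLLARY 1:** *Consider a sequence of models satisfying Assumptions 1 to 3, with $\sigma_n\to0$ and arbitrary dimension $p=p_n$. Suppose that $B(\theta_c,R)\subset\Theta$ and $\|\theta_0-\theta_c\|\le sR$, where $\mu,L,\omega,R$, the fraction $s<\sin\omega$ and the admissible $\beta$ are fixed. Take $T=\lceil2\log_2(1/\sigma_n)\rceil$ in Theorem 2. Then Strategy 3 uses $O\{\log(1/\sigma_n)\}$ steps and is consistent for every $H\ge1$. If $H/T\to\infty$, then moreover*
$$\|\tilde\theta-\hat\theta\|=o_P(\sigma_n),\qquad\|\tilde\theta-\theta_0\|=O_P(\sigma_n),$$
*where the solution $\hat\theta$ of (1) exists with probability tending to one.*

Typically $\sigma_n^2$ is of order $p/n$. Consistency then requires only $p=o(n)$, and a number of simulated samples that is logarithmic in $n/p$. For fixed $p$ and $H/T\to\infty$, the output has the same limiting distribution as the exact indirect inference estimator.

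The restriction $s<\sin\omega$ cannot be relaxed by using a different algorithm. To show this we use the models
$$X_i=\boldsymbol\pi(\theta)+\varepsilon_i,\qquad i=1,\dots,n,\tag{6}$$
where the $\varepsilon_i$ are independent with a known law of mean zero and identity covariance. The auxiliary estimator is the sample mean, so that $\sigma_n^2=p/n$. The proof is given in Appendix C.

**THEOREM 3:** *Let $\omega\in(\pi/2,\pi)$, $\sin\omega<s<1$ and $\Theta=B(0,1)$. There are $\mu,L,\tau>0$, depending only on $(\omega,s)$, such that the following holds for the class of models (6) that satisfy Assumptions 1 and 2 and have $\|\theta_0\|\le s$.*

*(i) Fix any $n$ and $p\ge2$. Let $\tilde\theta\in\Theta$ be any estimator, possibly randomized, that sees the full sample and accesses the model by simulating arbitrarily many observations at each of $Q$ adaptively chosen points of $\Theta$. For some model in the class, with $\boldsymbol\pi$ infinitely differentiable,*
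$$\mathbb P\big(\|\tilde\theta-\theta_0\|<\tau\big)\le(Q+1)\exp\{-\tau^2(p-1)/2\}.$$

*(ii) Let the $\varepsilon_i$ be uniform on $\{-1,1\}^p$ and let $n$ be any fixed polynomial in $p$. Suppose that a randomized polynomial time algorithm, given the data and a polynomial time program evaluating $\boldsymbol\pi$ at rational points, returns $\tilde\theta\in\Theta$ with $\mathbb P(\|\tilde\theta-\theta_0\|<\tau)\ge2/3$ for every model in the class so presented. Then $\mathrm{NP}=\mathrm{RP}$.*

The statistical problem is equally easy on both sides of the threshold. By Assumption 1, a minimizer of $\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\theta)\|$ over $\Theta$ has root mean squared error at most $2\sqrt{p/n}/\mu$. What changes at $s=\sin\omega$ is the cost of finding it, which passes from independent of $p$ to exponential in $p$.

It remains to assess the dependence on $\kappa$ and the need for Assumption 2. Put
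$$\beta^*=2(1-\omega/\pi).$$
The proof of the next theorem is given in Appendix D.

**THEOREM 4:** *Let $\Theta=\mathbb R^p$ and $\hat{\boldsymbol\pi}\ne0$. Let $\tilde\theta$ be the output of a deterministic algorithm that evaluates $\boldsymbol\pi$ exactly at $Q$ adaptively chosen points.*

*(i) If $p$ is large enough in terms of $(Q,\kappa,\omega)$, there is a linear $\boldsymbol\pi$ satisfying Assumptions 1 and 2 for which, with a universal constant $C$,*
$$\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\tilde\theta)\|\ge\exp\big\{-C(Q+1)\kappa^{-1/\beta^*}\big\}\,\|\hat{\boldsymbol\pi}-\boldsymbol\pi(0)\|.$$

*(ii) If Assumption 2 is dropped and $p>2Q+2$, there is an orthogonal linear $\boldsymbol\pi$ for which $\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\tilde\theta)\|\ge\|\hat{\boldsymbol\pi}-\boldsymbol\pi(0)\|$.*

The value $\beta=\beta^*/\sqrt2$ is always admissible. Indeed, $-\log\cos x$ is a power series in $x^2$ with positive coefficients, so $\cos^2(x/\sqrt2)>\cos x$ on $(0,\pi/2]$, and we may take $x=\pi-\omega$. Halving the residual thus requires of order $\kappa^{1/\beta^*}$ steps, and Strategy 2 achieves it in order $\kappa^{\sqrt2/\beta^*}$. As $\omega$ decreases to $\pi/2$, admissible values of $\beta$ approach 1, and the gap between the two exponents closes.

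## 4 A Simple Example

Identify $\mathbb R^2$ with $\mathbb C$ and let $\boldsymbol\pi(\theta)=e^{i\omega}\theta$ with $\omega\in[\pi/2,\pi)$. This binding function is an isometry. Yet each exact step of Strategy 1 multiplies the error by $1-\gamma e^{i\omega}$, whose modulus exceeds one for every $\gamma>0$.

For the recursion (2), stability is governed by the zeros in the unit disc of
$$(1-z)^\beta+\gamma e^{i\omega}z.$$
When $\gamma$ is small, any such zero is close to $z=1$, where $-e^{i\omega}z$ has argument close to $\omega-\pi$. On the other hand, the argument of $(1-z)^\beta$ is at most $\beta\pi/2$ in absolute value throughout the disc. Hence there is no zero if $\beta<\beta^*$ and $\gamma$ is small. Ordinary summation delays a slow oscillation by a quarter of a cycle. Fractional summation delays it by only $\beta$ times as much, which leaves room for the rotation caused by the binding function.

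This argument depends on linearity. Under Assumptions 1 and 2 the rotation may vary with position and with scale, so there is no characteristic equation. Appendix A replaces it by an inequality that involves all pairs of iterates at once. The price is the square in (4).

## 5 Application to Discretely Observed Diffusions

Correcting the discretization bias of continuous time models is a classical use of indirect inference. Consider the $d$-dimensional model $dX_t=AX_t\,dt+dW_t$, with $\theta=A$, $p=d^2$ and the Frobenius norm. We observe $n\ge2d+2$ independent pairs $(X_0,X_1)$ with $X_0\sim\mathcal N(0,I)$. The Euler estimator regresses $X_1-X_0$ on $X_0$, and its expectation is
$$\boldsymbol\pi(A)=e^A-I.$$
This explicit form lets us check the assumptions, but the strategies do not use it.

If the true drift has an eigenvalue $\zeta$ with $\pi/2<|\operatorname{Im}\zeta|<\pi$, then the Jacobian of $\boldsymbol\pi$ has the eigenvalue $e^\zeta$, whose real part is negative. The true value is then an unstable fixed point of the noiseless Strategy 1 for every $\gamma>0$. Identification, in contrast, holds until the frequency reaches the aliasing limit $\pi$ (Phillips, 1973). The following result, proved in Appendix E, shows that our assumptions hold up to that limit.

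**PROPOSITION 2:** *Let $b>0$, $0<\phi<\pi$ and*
$$\Theta=\{A\in\mathbb R^{d\times d}:\|A+A^T\|_{\mathrm{op}}\le2b,\ \|A-A^T\|_{\mathrm{op}}\le2\phi\}.$$
*Then Assumptions 1 to 3 hold with $\sigma_n^2=2e^{2b}d^2/n$ and with constants $\mu,L,\omega$ that depend only on $(b,\phi)$.*

Suppose that $d^2=o(n)$ and that a starting value satisfying the distance condition of Corollary 1 is available. Then Strategy 3 is consistent after $O\{\log(n/d^2)\}$ steps. A single finite difference Jacobian would require about $d^2$ steps.

## 6 Conclusions

For bi-Lipschitz binding functions, bias correction by simulation is feasible well beyond the range of the iterative bootstrap, and reweighting past residuals is the essential change. On a ball, the anchored version of the method reaches the exact worst case boundary of what any algorithm can do in less than exponential time. Table 1 summarizes the results.

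| Response angle | Parameter space | Steps needed, as a function of $p$ | Source |
|---|---|---|---|
| $\omega<\pi/2$ | Closed and convex | Independent of $p$ | Strategy 1 (classical) |
| $\pi/2\le\omega<\pi$ | $\mathbb R^p$ | Independent of $p$ | Strategy 2, Theorem 1 |
| $\pi/2\le\omega<\pi$ | Ball, $s<\sin\omega$ | Independent of $p$ | Strategy 3, Theorem 2 |
| $\pi/2<\omega<\pi$ | Ball, $s>\sin\omega$ | Exponential, for some fixed $\kappa$ | Theorem 3 |
| Unrestricted | $\mathbb R^p$ | At least linear, for deterministic methods | Theorem 4 |

TABLE 1: *Worst case cost of inverting a binding function that satisfies Assumption 1.*

We have not settled the critical case $s=\sin\omega$, the exact exponent of $\kappa$, or the true order in the last row of the table. The tuning requires bounds on $\mu$, $L$ and $\omega$. Its constants have not been optimized, and we make no claim about numerical performance at a given sample size.

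## Appendix A: Stability of the Fractional Recursion

In Appendices A and B, $\beta$ is admissible and $C$ denotes constants that depend only on $(\beta,\omega)$.

We use the following geometric fact repeatedly. If vectors $y$ and $y'$ make an angle of at most $\omega$, then $y+y'$ makes an angle of at most $\omega$ with each of them, and
$$\|y+y'\|\ge\sin\omega\,\max(\|y\|,\|y'\|).\tag{A.1}$$
Indeed, $\|y+y'\|^2\ge(\|y'\|+\cos\omega\,\|y\|)^2+\sin^2\omega\,\|y\|^2$. It follows that, for $t\in[0,1]$,
$$t\boldsymbol\pi+(1-t)L\,\mathrm{Id}\ \text{ satisfies Assumptions 1 and 2 with constants }\ (\tfrac12\mu\sin\omega,\,L,\,\omega).\tag{A.2}$$

For a square summable sequence $x=(x_k)_{k\in\mathbb Z}$ in $\mathbb R^p$, let $\mathcal Fx(\xi)=\sum_kx_ke^{ik\xi}$. Integrals in $\xi$ are over $[-\pi,\pi]$ with respect to $d\xi/(2\pi)$. Besides $\|x\|_2$ and $\|x\|_\infty$, we use the norms
$$\|x\|_+^2=\int|\xi|^{1+\beta}\|\mathcal Fx\|^2,\qquad\|x\|_-^2=\int|\xi|^{1-\beta}\|\mathcal Fx\|^2.$$
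Write $(1-z)^\beta=\sum_{j\ge0}b_jz^j$, where $\sum_j|b_j|=2$, and define $(Dx)_k=\sum_{j\ge0}b_jx_{k+1-j}$. The Fourier multiplier of $D$ is $\delta(\xi)=e^{-i\xi}(1-e^{i\xi})^\beta$. It vanishes only at $\xi=0$, and
$$|\delta(\xi)|\le|\xi|^\beta,\qquad\frac{\operatorname{Re}\delta(\xi)}{|\xi|^\beta}\to\cos\frac{\beta\pi}2\quad(\xi\to0).\tag{A.3}$$
In particular, $\|Dx\|_-\le\|x\|_+$.

Fix a ball $\mathcal B=B(0,\varrho)$ with $\varrho>0$. For $0<m\le c_0$, let $\mathcal G(m)$ be the class of maps $G:\mathcal B\to\mathbb R^p$ with $G(0)=0$ that satisfy Assumptions 1 and 2 with constants $(m,c_0,\omega)$. Such maps act on sequences term by term.

**LEMMA 1:** *There are $c_0\in(0,1/2]$ and $C_2$, depending only on $(\beta,\omega)$, such that the following holds. If $G\in\mathcal G(m)$, $x\in\ell^2$ takes values in $\mathcal B$, and $u=Dx+G(x)$, then*
$$\|Dx\|_-+m\|x\|_-+\sqrt m\,\|x\|_\infty\le C_2\|u\|_-.\tag{A.4}$$
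*Moreover, $\|x\|_2\le K\|u\|_2$, where $K$ depends only on $(\beta,\omega,m)$.*

*Proof.* For $q\in(0,2)$ define
$$\mathcal E_q(x,y)=\sum_{h\ge1}h^{-1-q}\sum_{k\in\mathbb Z}\langle x_{k+h}-x_k,\,y_{k+h}-y_k\rangle,\qquad\mathcal E_q(x)=\mathcal E_q(x,x).$$
By Parseval's identity,
$$\mathcal E_q(x,y)=\int W_q\operatorname{Re}\langle\mathcal Fx,\mathcal Fy\rangle,\qquad W_q(\xi)=2\sum_{h\ge1}\frac{1-\cos h\xi}{h^{1+q}}.$$
The function $W_q$ is continuous, and positive away from zero. Convergence of Riemann sums gives, as $\xi\to0$,
$$\frac{W_q(\xi)}{|\xi|^q}\to w_q=2\int_0^\infty\frac{1-\cos t}{t^{1+q}}\,dt=\frac{\pi}{\Gamma(1+q)\sin(q\pi/2)}.$$
Hence $\mathcal E_{1\pm\beta}(x)$ is comparable to $\|x\|_\pm^2$, and $|\mathcal E_1(x,y)|\le C\|x\|_+\|y\|_-$. Log-convexity of $\Gamma$ gives $\Gamma(2-\beta)\Gamma(2+\beta)\ge1$, so that
$$w_1=\pi,\qquad\sqrt{w_{1-\beta}w_{1+\beta}}\le\pi/\cos(\beta\pi/2).\tag{A.5}$$

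Put $\lambda=(w_{1-\beta}/w_{1+\beta})^{1/2}$ and
$$J(x,y)=2\mathcal E_1(x,y)+|\cos\omega|\big\{\lambda\mathcal E_{1+\beta}(x)+\lambda^{-1}\mathcal E_{1-\beta}(y)\big\}.$$
Let $y=G(x)$. For increments $\Delta x,\Delta y$ at lag $h$, Assumption 2 gives
$$-2\langle\Delta x,\Delta y\rangle\le2|\cos\omega|\,\|\Delta x\|\|\Delta y\|\le|\cos\omega|\big\{\lambda h^{-\beta}\|\Delta x\|^2+\lambda^{-1}h^\beta\|\Delta y\|^2\big\}.$$
Multiplying by $h^{-2}$ and summing over $h$ and $k$, we obtain
$$J(x,y)\ge0.\tag{A.6}$$

On the other hand, $J(x,-Dx)=\int S\,\|\mathcal Fx\|^2$, where
$$S=-2W_1\operatorname{Re}\delta+|\cos\omega|\big\{\lambda W_{1+\beta}+\lambda^{-1}W_{1-\beta}|\delta|^2\big\}.$$
By (A.3), (A.5) and (4),
$$\limsup_{\xi\to0}\frac{S(\xi)}{|\xi|^{1+\beta}}\le-2\pi\cos\frac{\beta\pi}2+\frac{2\pi|\cos\omega|}{\cos(\beta\pi/2)}<0.$$
Since $S$ is bounded, there are $c_1,\xi_1>0$ such that $S(\xi)\le-c_1|\xi|^{1+\beta}+C\,\mathbf 1\{|\xi|>\xi_1\}$. For $|\xi|>\xi_1$, the identity $\delta\,\mathcal Fx=\mathcal Fu-\mathcal Fy$ gives $\|\mathcal Fx\|\le C(\|\mathcal Fu\|+\|\mathcal Fy\|)$. The Lipschitz bound on $G$ gives $\mathcal E_{1+\beta}(y)\le c_0^2\mathcal E_{1+\beta}(x)$. Therefore
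$$J(x,-Dx)\le-c_1\|x\|_+^2+C\|y\|_+^2+C\|u\|_-^2\le-(c_1-Cc_0^2)\|x\|_+^2+C\|u\|_-^2.$$
These constants do not depend on $c_0$, so we may choose $c_0\le1/2$ with $Cc_0^2\le c_1/2$.

Now expand $J(x,y)=J(x,u-Dx)$, and use (A.6) and $\|Dx\|_-\le\|x\|_+$. This yields
$$0\le-\tfrac12c_1\|x\|_+^2+C\|x\|_+\|u\|_-+C\|u\|_-^2.$$
Hence $\|Dx\|_-\le\|x\|_+\le C\|u\|_-$, and so $\|y\|_-\le C\|u\|_-$. Since $m^2\mathcal E_{1-\beta}(x)\le\mathcal E_{1-\beta}(y)$, we also get $m\|x\|_-\le C\|u\|_-$. Splitting the integral at $|\xi|=m^{1/\beta}$ and applying the Cauchy–Schwarz inequality gives
$$\|x\|_\infty\le\int\|\mathcal Fx\|\le Cm^{1/2}\|x\|_-+Cm^{-1/2}\|x\|_+.$$
This proves (A.4).

Finally, splitting at $\xi_2=(m/2)^{1/\beta}$ gives
$$m\|x\|_2\le\|y\|_2\le\|u\|_2+\|Dx\|_2\le\|u\|_2+\tfrac m2\|x\|_2+\xi_2^{-(1-\beta)/2}\|Dx\|_-.$$
As $\|Dx\|_-\le C\|u\|_-\le C\|u\|_2$, the last claim follows. ∎

Lemma 1 presupposes that the trajectory is square summable and stays in $\mathcal B$. We now show that it does. Extend $G$ to $\mathbb R^p$ by composing it with the projection onto $\mathcal B$; the extension is still $c_0$-Lipschitz. An *input* is a sequence $u\in\ell^2$ that vanishes for $k<0$. Its *trajectory* is the unique $x$ that vanishes for $k\le0$ and satisfies $Dx+G(x)=u$, that is,
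$$x_{k+1}=\sum_{j=0}^ka_{k-j}\{u_j-G(x_j)\},\qquad k\ge0.$$
We call an input *tame* if its trajectory is in $\ell^2$ and takes values in $\mathcal B$.

**LEMMA 2:** *If $G\in\mathcal G(m)$, every input with $C_2\|u\|_-<\sqrt m\,\varrho$ is tame.*

*Proof.* We first show that all inputs of sufficiently small $\ell^2$ norm are tame. Let $G_t=tG+(1-t)c_0\,\mathrm{Id}$. By (A.2), its restriction to $\mathcal B$ belongs to $\mathcal G(\frac12m\sin\omega)$. Thus there is a single $K$ such that $\|x\|_2\le K\|u\|_2$ whenever $u$ is tame for some $G_t$.

For $t=0$, the generating function of $x$ is that of $u$ multiplied by $z/\{(1-z)^\beta+c_0z\}$. The denominator has no zero in the closed unit disc: its real part is positive when $\operatorname{Re}z\ge0$, and $|1-z|^\beta>1>c_0$ otherwise. The multiplier is therefore bounded and analytic, so small inputs are tame for $G_0$.

Suppose that all inputs of norm at most $\epsilon$ are tame for $G_t$. Let $|t'-t|\le1/(4c_0K)$ and $\|u\|_2\le\epsilon/2$, and let $x$ be the trajectory of $u$ under $G_{t'}$. We show by induction on $l$ that
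$$x_0,\dots,x_l\in\mathcal B\quad\text{and}\quad\sum_{k\le l}\|x_k\|^2\le K^2\epsilon^2.$$
This is clear for $l=0$. If it holds for $l$, then the input
$$u'_k=\{u_k+G_t(x_k)-G_{t'}(x_k)\}\,\mathbf 1\{k\le l\}$$
has norm at most $\epsilon/2+2c_0|t'-t|K\epsilon\le\epsilon$, so it is tame for $G_t$. Its trajectory under $G_t$ agrees with $x$ up to time $l+1$, which completes the induction. Thus all inputs of norm at most $\epsilon/2$ are tame for $G_{t'}$. After finitely many such moves we obtain $\epsilon_0>0$ such that all inputs of norm less than $\epsilon_0$ are tame for $G_1=G$.

Now let $u$ be as in the statement, and let $\mathcal T$ be the set of $\alpha\in[0,1]$ for which $\alpha u$ is tame. It contains 0. Each term of the trajectory is continuous in $\alpha$, so the bound $\|x\|_2\le K\|u\|_2$ and Fatou's lemma show that $\mathcal T$ is closed.

To see that $\mathcal T$ is open in $[0,1]$, write the trajectory of $\alpha u$ as $x=x'+x''$, with $x'$ supported on $k\le l$ and $x''$ on $k>l$. Since $G(0)=0$, we have $G(x)=G(x')+G(x'')$. Hence $x''$ is the trajectory of the input
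$$u''=\alpha u-Dx'-G(x'),$$
which is a continuous $\ell^2$-valued function of $\alpha$. Fix $\alpha_0\in\mathcal T$. At $\alpha_0$ we have $\|x\|_\infty<\varrho$ by (A.4), and
$$\|u''\|_2=\|Dx''+G(x'')\|_2\le3\|x''\|_2<\epsilon_0$$
if $l$ is large enough. For this $l$ and all $\alpha$ near $\alpha_0$, the finitely many terms of $x'$ remain in $\mathcal B$, and $u''$ remains tame. So $\alpha\in\mathcal T$. By connectedness, $\mathcal T=[0,1]$. ∎

## Appendix B: Proofs of Proposition 1, Theorems 1 and 2, and Corollary 1

*Proof of Proposition 1.* Put $\Lambda=\|r_t(\theta^{(0)})\|+\sqrt N\sigma$ and $\varrho=C_1\Lambda/\mu$. The case $\Lambda=0$ is trivial. By (A.2),
$$G(x)=\gamma\{r_t(\theta^{(0)})-r_t(\theta^{(0)}+x)\}$$
belongs to $\mathcal G(m)$ with $m=c_0\sin\omega/(2\kappa)$.

Let $e_k=\bar r_t(\theta^{(k)})-r_t(\theta^{(k)})$ as long as the run has stayed in $B(\theta^{(0)},\varrho)$, and let $e_k=0$ from its first exit onwards. Then $\|e_k\|\le\sigma$. Define the input
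$$u_k=\gamma\{r_t(\theta^{(0)})+e_k\}\,\mathbf 1\{0\le k<N\}.$$
Its trajectory satisfies $x_k=\theta^{(k)}-\theta^{(0)}$ up to and including the first exit, if there is one. The Fourier transform of $\mathbf 1\{0\le k<N\}$ is bounded by $\min(N,\pi/|\xi|)$, so
$$\|u\|_-\le C\gamma\big\{N^{\beta/2}\|r_t(\theta^{(0)})\|+\sqrt N\sigma\big\}\le C\gamma N^{\beta/2}\Lambda.\tag{B.1}$$
By (5), $m^{-1/2}\gamma N^{\beta/2}$ is at most $1/\mu$ times a constant depending only on $(\beta,\omega,C_0)$. Whatever the value of $C_0$, we can therefore choose $C_1$ so that Lemma 2 applies. Then there is no exit, and (A.4) holds.

For $0\le k<N$ we have $(Dx)_k=\gamma\bar r_t(\theta^{(k)})$. For $M\ge1$, split $Dx=v'+v''$ into the parts with frequencies $|\xi|>M/N$ and $|\xi|\le M/N$. By (A.4) and (B.1),
$$N^{-1/2}\|v'\|_2\le N^{-1/2}(N/M)^{(1-\beta)/2}\|Dx\|_-\le CM^{-(1-\beta)/2}\gamma\Lambda.$$
By (A.3) and the Cauchy–Schwarz inequality, followed again by (A.4) and (B.1),
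$$\|v''\|_\infty\le\int_{|\xi|\le M/N}|\xi|^\beta\|\mathcal Fx\|\le C(M/N)^{3\beta/2}\|x\|_-\le CM^{3\beta/2}\kappa N^{-\beta}\gamma\Lambda.$$
The constants in these two displays do not depend on $C_0$ or $C_1$. Choose $M$, and then $C_0$, so that each right side is at most $\gamma\Lambda/4$. The root mean square of the $N$ observed residuals is then at most $\Lambda/2$, and so is the smallest of them. Hence $\|r_t(\theta^+)\|\le\Lambda/2+\sigma$, which gives the claim. ∎

*Proof of Theorem 1.* Apply Proposition 1 with $t=1$ to each run and sum the geometric series. When $\sigma=0$, Assumption 1 shows that the outputs form a Cauchy sequence with a geometric rate, and that their limit is the only solution of (1). ∎

*Proof of Theorem 2.* We may take $\theta_c=0$. Let $c=\min\{\sin^2\omega/64,\,1/(4C_1)\}$ and $\mu'=\frac12\mu\sin\omega$. We first show that, for $t\in[0,1]$ and $\theta\in B(0,R)$,
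$$\|r_t(\theta)\|\le\rho\quad\Longrightarrow\quad\|\theta\|\le(1-g/2)R.\tag{B.2}$$
Put $\nu=(1-t)L$ and $y=t\{\boldsymbol\pi(\theta)-\boldsymbol\pi(\theta_0)\}$. The premise of (B.2) gives $\|y+\nu\theta\|\le2\rho$. By (A.1) and (A.2),
$$2\rho+\nu sR\ge\|y+\nu(\theta-\theta_0)\|\ge\max\big\{\sin\omega\,(\nu\|\theta\|-2\rho),\ \mu'\|\theta-\theta_0\|\big\}.$$
If $\nu\ge g\mu'/4$, the first term in the maximum gives
$$\|\theta\|\le\frac{sR}{\sin\omega}+\frac{4\rho}{\nu\sin\omega}\le(1-g)R+\frac{32\,cgR}{\sin^2\omega}\le(1-g/2)R.$$
Otherwise the second term gives $\|\theta\|\le sR+gR/4+2\rho/\mu'$. This is also at most $(1-g/2)R$, since $s\le1-g$ and $2\rho/\mu'\le gR/4$. Thus (B.2) holds.

Let $\theta_i$ be the output of the $i$th run for $i\ge1$, and let $t_i=\min(1,i/T_0)$. We show by induction that $\theta_i\in B(0,R)$ and $\|r_{t_i}(\theta_i)\|\le\rho$. The starting point has the same two properties with $t_0=0$, because $r_0(0)=0$. Suppose that the point $\theta$ from which run $i$ starts has them, with $t_{i-1}$. Then
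$$\|r_{t_i}(\theta)\|\le\rho+\frac{\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\theta)\|+LR}{T_0}\le\rho+\frac{4LR}{T_0}\le\frac{3\rho}2.$$
The radius required in Proposition 1 is therefore at most $2C_1\rho/\mu\le gR/2$. By (B.2), the corresponding ball lies in $B(0,R)$. The proposition applies and gives $\|r_{t_i}(\theta_i)\|\le3\rho/4+\rho/4$, which completes the induction.

For $i\ge T_0$ we have $t_i=1$, and $T$ further applications of Proposition 1 give the stated bound. ∎

*Proof of Corollary 1.* The number of steps is at most $N(T_0+T)=O(T)$. Given the past, the squared error of each step has mean at most $\sigma_n^2/H$. The largest error $\sigma$ is therefore $O_P(\sigma_n\sqrt{T/H})$, which tends to zero for every $H\ge1$. Also $\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\theta_0)\|=O_P(\sigma_n)$. Theorem 2 thus applies with probability tending to one, and gives
$$\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\tilde\theta)\|=O_P\big(\sigma_n^2+\sigma_n\sqrt{T/H}\big).$$
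Applied with exact steps and $T\to\infty$, the same theorem shows that (1) has a solution whenever $\|\hat{\boldsymbol\pi}-\boldsymbol\pi(\theta_0)\|\le\rho$. All the claims now follow from Assumption 1. ∎

## Appendix C: Proof of Theorem 3

*The models.* Decreasing $s$ if necessary, assume that it is rational. Choose a rational $a\in(\sin\omega,s)$ such that $\sqrt{1-a^2}$ is rational, and a rational $\lambda\in(0,a-\sin\omega]$. Put $\tau=(s-a)/2$. Let $h$ be a nondecreasing, $(2/\tau)$-Lipschitz function that vanishes on $(-\infty,s-\tau]$ and has $h(s)=1$. We take it infinitely differentiable in (i), and $h(x)=(x-s+\tau)_+/\tau$ in (ii).

Let $e_1$ be the first coordinate vector. For a unit vector $v\perp e_1$, define
$$q=ae_1+\sqrt{1-a^2}\,v,\qquad\theta_0=sq,\qquad w=e_1/\lambda-\theta_0,$$
$$\boldsymbol\pi_v(\theta)=\theta+h(\langle q,\theta\rangle)\,w.$$
We have $\|\lambda w\|^2=1-2\lambda sa+\lambda^2s^2\le1$ and $\langle\lambda w,q\rangle=a-\lambda s\ge\sin\omega$. Hence the angle between $w$ and $q$ is at most $\omega-\pi/2$.

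An increment $\Delta$ of $\theta$ produces the increment $\Delta+\eta\langle q,\Delta\rangle w$ of $\boldsymbol\pi_v$, for some $\eta\in[0,2/\tau]$. Exchanging the two points if needed, assume that $\langle q,\Delta\rangle\ge0$. Then the angle between $\Delta$ and $w$ is at most $\pi/2+(\omega-\pi/2)=\omega$. By (A.1) and the sentence preceding it, Assumptions 1 and 2 hold with $\mu=\sin\omega$ and $L=1+2/(\lambda\tau)$.

These models have three further properties.

1. Since $\boldsymbol\pi_v(\theta_0)=e_1/\lambda$, the law of the data does not depend on $v$.
2. If $\theta\in\Theta$ and $\langle v,\theta\rangle\le\tau$, then $\langle q,\theta\rangle\le a+\tau=s-\tau$, and so $\boldsymbol\pi_v(\theta)=\theta$.
3. For the same $\theta$, we have $\|\theta-\theta_0\|\ge\langle q,\theta_0-\theta\rangle\ge\tau$.

*Proof of (i).* Let the last $p-1$ coordinates of $v$ be independent random signs divided by $\sqrt{p-1}$. Run the estimator on the data, using the simulator whose binding function is the identity. By property 1, its $Q$ query points and its output are independent of $v$. By Hoeffding's inequality, all of these $Q+1$ points satisfy $\langle v,\theta\rangle\le\tau$, except with probability at most $(Q+1)\exp\{-\tau^2(p-1)/2\}$.

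When they do, property 2 shows that the run with the simulator $\boldsymbol\pi_v$ and the same random numbers is identical. By property 3, its error is at least $\tau$. The stated bound thus holds on average over $v$, and hence for some $v$. ∎

*Proof of (ii).* We use two published results.

* If a randomized polynomial time algorithm finds, with probability at least $2/3$, the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
* For each fixed $\epsilon>0$ there are polynomial time computable codes $E:\{0,1\}^k\to\{-1,1\}^\ell$, with $\ell$ polynomial in $k$, that are list decodable in the following sense. Given any word, one can list in polynomial time all messages whose codeword agrees with it in a fraction at least $1/2+\epsilon$ of positions. Reed–Solomon codes concatenated with Hadamard codes have this property (see Sudan et al., 2001).

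Take $\epsilon=\tau^2/8$ and $p=\ell^2+1$, and index the last $p-1$ coordinates by pairs $(i,j)$ with $1\le i,j\le\ell$. To a message $y$ associate the unit vector $v(y)\perp e_1$ with $v(y)_{ij}=E(y)_i/\ell$.

We claim that, given a rational $\theta\in\Theta$, one can compute in polynomial time a list containing every $y$ with $\langle v(y),\theta\rangle>\tau$. Put $z_i=\sum_j\theta_{ij}$. Then $\ell^{-1}\sum_iz_i^2\le1$, and for such a $y$ we have $\ell^{-1}\sum_iz_iE(y)_i>\tau$. Clipping each $z_i$ to $[-M,M]$, with $M=2/\tau$, lowers this average by at most $1/M=\tau/2$. The clipped value equals $\frac12\int_{-M}^M\operatorname{sign}(z_i-x)\,dx$. Hence, for some $x$ distinct from all the $z_i$,
$$\ell^{-1}\sum_i\operatorname{sign}(z_i-x)E(y)_i\ge\tau^2/4.$$
This means agreement in a fraction at least $1/2+\tau^2/8$ of positions. There are at most $\ell+1$ such sign patterns, and decoding each of them proves the claim.

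Now take a formula in $k$ variables with a unique satisfying assignment $y$. We can write a polynomial time program for $\boldsymbol\pi_{v(y)}$ without knowing $y$. On input $\theta$, it computes the list and tests each entry against the formula. If it finds $y$, it evaluates $\boldsymbol\pi_{v(y)}(\theta)$ directly. Otherwise it returns $\theta$, which is correct by property 2.

By property 1, we can also generate the data without knowing $y$. The assumed algorithm then returns, with probability at least $2/3$, a point $\tilde\theta$ within $\tau$ of $\theta_0$. By property 3, $\langle v(y),\tilde\theta\rangle>\tau$, so the list computed from $\tilde\theta$ contains $y$. ∎

## Appendix D: Proof of Theorem 4

We may assume that $\|\hat{\boldsymbol\pi}\|=1$. Put $k=2Q+2$, and let $\mathcal P$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$.

*Reduction to polynomials.* Suppose that an invertible matrix $A\in\mathbb R^{p\times p}$ and a unit vector $b$ satisfy $\|P(A)b\|\ge\epsilon>0$ for all $P\in\mathcal P$. We show that, for some orthogonal $V$, the algorithm leaves a residual of at least $\epsilon$ on $\boldsymbol\pi(\theta)=VAV^T\theta$.

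The vectors $b,Ab,\dots,A^kb$ are linearly independent. Otherwise, dividing a linear relation by its lowest order term would give $P(A)b=0$ with $P\in\mathcal P$. Let $g_1=b,g_2,\dots,g_{k+1}$ be their Gram–Schmidt orthonormalization. We choose orthonormal vectors $f_j=Vg_j$ as the algorithm proceeds, starting with $f_1=\hat{\boldsymbol\pi}$.

When the $i$th query arrives, choose $f_{2i}$ so that the query lies in the span of $f_1,\dots,f_{2i}$, and choose $f_{2i+1}$ orthogonal to that span. Since $A$ maps the span of $g_1,\dots,g_{2i}$ into that of $g_1,\dots,g_{2i+1}$, these choices determine the answer to the query. At the end, choose $f_k$ so that the output lies in the span of $f_1,\dots,f_k$, and complete $V$ arbitrarily. Then $V^T\tilde\theta$ is a combination of $b,\dots,A^{k-1}b$. The residual therefore has norm $\|P(A)b\|\ge\epsilon$ for some $P\in\mathcal P$.

For (ii), take for $A$ the cyclic shift of coordinates and $b=e_1$. Since $k<p$, the first coordinate of $P(A)b$ equals 1, and we may take $\epsilon=1$.

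*Polynomials on a sector.* For (i), let $\mathcal S=\{z\in\mathbb C:\mu\le|z|\le L,\ |\arg z|\le\omega\}$ and $\chi=1/\beta^*$. Given $P\in\mathcal P$, put
$$f=\log^+\big(|P|/\max_{\mathcal S}|P|\big),\qquad M(r)=\max_{|z|=r}f(z).$$
The function $f$ is subharmonic and vanishes on $\mathcal S$, and $M$ is nondecreasing. As $\mathcal S$ contains half of the circle $|z|=L$, Bernstein's lemma (Ransford, 1995, Section 5.5) gives $M(L)\le Ck$ with $C$ universal.

In logarithmic coordinates, the part of the annulus $\mu<|z|<L$ outside $\mathcal S$ is a rectangle of width $2(\pi-\omega)=\pi/\chi$, and $f$ vanishes on its two radial sides. In a half-strip of this width, the harmonic measure of the end, seen from distance $x$, is at most $(4/\pi)\arctan(e^{-\chi x})\le2e^{-\chi x}$. The maximum principle therefore gives
$$M(r)\le2(\mu/r)^\chi M(\mu)+2(r/L)^\chi M(L),\qquad\mu<r<L.$$
If $\kappa^\chi>4$, take $(r/\mu)^\chi=4$ and use $M(\mu)\le M(r)$ to obtain $M(\mu)\le16\kappa^{-\chi}M(L)$. This inequality is trivial if $\kappa^\chi\le4$. Since $f(0)\le M(\mu)$ and $P(0)=1$, we conclude that
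$$\max_{\mathcal S}|P|\ge\epsilon:=\exp(-16Ck\kappa^{-\chi})\quad\text{for all }P\in\mathcal P.$$

*The matrix.* By the minimax theorem, there is a probability measure on $\mathcal S$ under which $|P|^2$ has mean at least $\epsilon^2$ for every $P\in\mathcal P$. Only finitely many of its moments are involved. By Carathéodory's theorem, we may thus take it to have finitely many atoms $z_j$, with weights $\nu_j$.

Let $A$ be block diagonal, with $j$th block equal to multiplication by $z_j$ on $\mathbb C=\mathbb R^2$, and let $b=(\sqrt{\nu_j})_j$. In higher dimensions, append a block $L\,\mathrm{Id}$ to $A$ and zeros to $b$. Then $\|P(A)b\|^2=\sum_j\nu_j|P(z_j)|^2\ge\epsilon^2$, and Assumption 1 is clear. Since $\cos\omega\le0$, the Cauchy–Schwarz inequality gives
$$\langle Ax,x\rangle\ge\cos\omega\sum_j|z_j|\,\|x_j\|^2\ge\cos\omega\,\|Ax\|\,\|x\|,$$
where the sum runs over all blocks. This is Assumption 2. Both assumptions are preserved by orthogonal conjugation, which completes the proof. ∎

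## Appendix E: Proof of Proposition 2

For every $\lambda\ge0$, the function $e^z+\lambda z$ is injective on the strip $|\operatorname{Im}z|<\pi$. This is clear for $\lambda=0$. For $\lambda>0$, put $\zeta=e^z$. The map $\zeta+\lambda\log\zeta$ preserves the upper and lower half-planes, and it is real and increasing on the positive axis. On each half-plane its derivative $1+\lambda/\zeta$ has an imaginary part of constant nonzero sign, so it is injective there too.

Consequently, the entire function $f(z,w)=(e^z-e^w)/(z-w)$ takes no value in $(-\infty,0]$ when $z$ and $w$ lie in the strip. Let $\mathcal R$ be a closed rectangle inside the strip whose interior contains $[-b,b]+i[-\phi,\phi]$. By compactness, $|f|$ is bounded on $\mathcal R^2$, and $|f+\lambda|$ is bounded away from zero there, uniformly in $\lambda\ge0$.

Fix $A,A'\in\Theta$. Left multiplication by $A$ and right multiplication by $A'$ are commuting operators on matrices. For $\psi$ holomorphic near $\mathcal R^2$, their joint functional calculus is
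$$\Psi_\psi(E)=\frac1{(2\pi i)^2}\oint_{\partial\mathcal R}\oint_{\partial\mathcal R}\psi(z,w)\,(z-A)^{-1}E\,(w-A')^{-1}\,dz\,dw,$$
and it is multiplicative in $\psi$. The numerical ranges of $A$ and $A'$ lie in $[-b,b]+i[-\phi,\phi]$, so both resolvents are bounded in operator norm on $\partial\mathcal R$. Hence $\|\Psi_\psi(E)\|\le C\max_{\mathcal R^2}|\psi|\,\|E\|$, with $C$ depending only on $(b,\phi)$.

Since $A-A'=\Psi_{z-w}(I)$, we have $\Psi_f(A-A')=e^A-e^{A'}$. Applying the bound to $\psi=f$ and to $\psi=1/(f+\lambda)$ gives constants $L$ and $\mu$, depending only on $(b,\phi)$, such that
$$\|e^A-e^{A'}\|\le L\|A-A'\|,\qquad\|e^A-e^{A'}+\lambda(A-A')\|\ge\mu\|A-A'\|\quad(\lambda\ge0).$$
The case $\lambda=0$ gives Assumption 1. If the angle $\vartheta$ between $e^A-e^{A'}$ and $A-A'$ is obtuse, minimizing over $\lambda$ gives $L\sin\vartheta\ge\mu$. Thus Assumption 2 holds with $\omega=\pi-\arcsin(\mu/L)$.

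Finally, $X_1=e^AX_0+\varepsilon$, where $\varepsilon$ is centered, independent of $X_0$, and has covariance $\Sigma=\int_0^1e^{tA}e^{tA^T}dt\preceq e^{2b}I$. The least squares estimator is therefore unbiased for $e^A-I$. By the formula for the mean of an inverse Wishart matrix, its mean squared error is
$$\frac{d\operatorname{tr}\Sigma}{n-d-1}\le\frac{2e^{2b}d^2}{n}.\qquad∎$$
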